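\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\title{Identifiability of Polynomial Group Convolutional\\ Neural Networks up to the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider polynomial group convolutional neural networks (PGCNNs) with many channels, over an arbitrary finite group of order $n\ge2$ and with activation $t^r$. For one channel per layer, Hendi, Persson and Larfors proved that the neuromanifold has the expected dimension and that the general fiber is one orbit of the evident symmetries. We prove both statements, at every depth, for up to
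\[
\bigl(1-O(n^{-1/5})\bigr)\,\frac{1}{2n-1}\binom{n+r-1}{r}
\]
channels per hidden layer, uniformly in the group and in $r\ge3$. A parameter count shows that this is asymptotically optimal. For all $n\ge2$ and $r\ge2$ we determine the threshold up to an absolute constant factor. We also obtain the dimension and the general fiber for activations that are not monomials.
\end{abstract}

\tableofcontents

\section{Introduction}

Group convolutional networks \cite{CW} build a symmetry of the data into the model by sharing weights along a group $G$. A layer of such a network carries several signals on $G$, called channels. Once the group and the depth are chosen, the number of channels is what controls the size of the model.

When the activation is a polynomial, the functions computed by an architecture form a subset of a finite dimensional space of polynomials, the \emph{neuromanifold}, which can be studied with algebraic geometry \cite{MSMTK}. Its dimension counts the effective degrees of freedom of the model. The fibers of its parametrization tell us whether the weights can be recovered from the function.

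Hendi, Persson and Larfors \cite[Theorems 4.3 and 4.9]{HPL} determined both for polynomial group convolutional neural networks (PGCNNs) with a single channel in each layer. For a group of order $n$, depth $L$ and activation $t^r$ with $r\ge2$, the dimension is $L(n-1)+1$, and a general function determines the filters up to rescaling and translation by group elements. This cannot remain true for arbitrarily many channels. A network with one input channel, $c$ hidden channels and one output channel has $c(2n-1)$ parameters modulo rescaling, and its function is encoded by one form of degree $r$ in $n$ variables. Hence identifiability requires
\[
c\le \beta:=\frac{1}{2n-1}\binom{n+r-1}{r}.
\]
We show that for $r\ge3$ identifiability holds almost all the way to this bound, for every large group and every depth.

\paragraph{Our contribution.}
Let $\kappa(G,r)$ be the largest integer such that every PGCNN with at most $\kappa(G,r)$ channels in each hidden layer is globally identifiable, whatever its depth and its numbers of input and output channels.
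\begin{enumerate}
\item For $r\ge3$ we prove that $\kappa(G,r)=(1-O(n^{-1/5}))\beta$, with an absolute implied constant. For fixed $r\ge3$ this gives $\kappa(G,r)\sim n^{r-1}/(2\,r!)$. The neuromanifold has the expected dimension in the same range. See Theorem \ref{thm:main} and Corollary \ref{cor:kappa}.
\item For all $n\ge2$ and $r\ge2$ we prove that $\kappa(G,r)$ is within an absolute constant factor of $\beta$. For the square activation it therefore has order $n$.
\item The bound in Theorem \ref{thm:main} adapts to the numbers of channels in the other layers. For two layers and $r\ge3$ it is asymptotically sharp for all numbers of input and output channels. If $\gcd(n,r)=1$, we find the exact threshold for the architectures $(1,c,\dots,c)$.
\item We extend the results to sums of powers, a problem raised in \cite[\S5]{HPL}. For one channel this covers every polynomial activation of degree at least two. See Corollary \ref{cor:sigma}.
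\end{enumerate}

A PGCNN is a fully connected network with very special weights, so theorems about general fully connected networks say nothing about it. Our proof makes use of the weight sharing. We show that the last hidden layer spans the \emph{largest $G$-stable subspace} of the tangent space to the neuromanifold. The hidden layer can thus be read off from the function by linear algebra, and global identifiability reduces to open conditions that may be checked at special weights.

\paragraph{Related works.}
The dimension of polynomial networks was studied by Kileel, Trager and Bruna \cite{KTB}, and single-channel polynomial convolutional networks by Shahverdi, Marchetti and Kohn \cite{SMK}. For general fully connected weights, Finkel et al.\ \cite{FRWY} obtained the expected dimension in high degree and for constant width. Usevich et al.\ \cite{UBDC} reduced finite identifiability to blocks of two layers. Massarenti and Mella \cite{MM} proved global identifiability for networks with several outputs when $r\ge2w-1$, where $w$ is the largest hidden width. Our reduction to one hidden layer, including the running minimum of the widths, is modelled on \cite{UBDC}. The specialization of the inner layers to powers of variables also appears in \cite{MM}.

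Some recent theorems hold at all nondegenerate weights, and so apply in the presence of weight sharing. They need a degree that is quadratic in the width $w$: namely $r>4w(w-1)$ for monomials \cite[Theorem A.2]{KMSSW}, and $r\ge10w^2-9w+4$ for a general activation \cite{KMMM,CH}. As $w\ge nc$ for $c$ channels, they allow $O(\sqrt r/n)$ channels. The comparison of leading forms in \S\ref{sec:sigma} is of the kind used for residual networks in \cite{DMK}.

The closest work is \cite{HPL}, from which we take the setting and the semicontinuity argument for the $r$th powers in a linear space. Our count of dimensions rests on the stationarity argument of \AA dlandsvik \cite{Ad}, Nenashev \cite{Ne}, and Taveira Blomenhofer and Casarotti \cite{BC}. The main theorem of \cite{BC} needs a group that acts irreducibly on the ambient space, and weight sharing leaves no such group. We replace irreducibility by a slope inequality. We verify it by averaging projections, as one does for the dimension condition in geometric Brascamp--Lieb inequalities \cite{BCCT}.

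\paragraph{Notation.}
Throughout, $G$ is a group of order $n\ge2$ with identity $e$, $A=\C[G]$ is its group algebra, and $r\ge2$. A property is \emph{general} if it holds on a nonempty Zariski open set. Constants implied by $O(\cdot)$ are absolute. We work over $\C$; Remark \ref{rem:field} passes to any field of characteristic zero.

\section{Preliminaries on forms and families of subspaces}

This section introduces two conditions on a hidden layer, and a tool for proving that general members of a family of subspaces are independent.

\subsection{The group algebra acting on forms}
Given $p\ge1$, let $S_d$ be the space of forms of degree $d$ in the $pn$ variables $x_j(g)$, where $1\le j\le p$ and $g\in G$. The action $g\cdot x_j(h)=x_j(gh)$ makes $S_d$ a left $A$-module, and $S_1\cong A^p$. Matrices over $A$ act on columns of forms. Products and powers of columns are taken entrywise. A monomial is \emph{mixed} if it is not a power of one variable. Put
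\[
N(p)=\dim S_r=\binom{pn+r-1}{r},\qquad \beta(p,q)=\frac{q\,N(p)}{n(p+q)-1},
\]
and let $\nu(p)$ be the number of free $G$-orbits of mixed monomials of degree $r$. The function $\beta(p,q)$ is nondecreasing in both arguments and is at most $N(p)/n$. Also $\beta(1,1)=\beta$.

\subsection{Rigid tuples and separating pairs}
For $f\in S_d^{\,c}$ and $B\in A^{q\times c}$ set
\[
U_f=\sum_{i=1}^c Af_i^r\subset S_{rd},\qquad
T_{f,B}=U_f^{\,q}+\{B(f^{r-1}v)\mid v\in S_d^{\,c}\}\subset S_{rd}^{\,q}.
\]
Let $\Omega\subset S_d^{\,c}$ be the open set on which the $nc$ forms $gf_i^r$ are linearly independent.

\begin{definition}
A tuple $f\in\Omega$ is \emph{rigid} if the following hold for all $w\in S_d$.
\begin{enumerate}[label=(R\arabic*)]
\item If $w^r\in U_f$, then $w\in\C\, gf_i$ for some $g$ and $i$.
\item If $f_i^{r-1}w\in U_f$, then $w\in\C f_i$.
\end{enumerate}
A pair $(f,B)$ with $f\in\Omega$ is \emph{separating} if, for all $v\in S_d^{\,c}$,
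\[
g\,B(f^{r-1}v)\in T_{f,B}\ \text{ for all } g\in G
\quad\Longrightarrow\quad v_i\in\C f_i\ \text{ for all } i.
\]
\end{definition}

\begin{remark}\label{rem:sep}
Let $(f,B)$ be separating. Three facts follow at once from the definition. If $B(f^{r-1}v)\in U_f^{\,q}$, then $v_i\in\C f_i$ for all $i$. Every $G$-stable subspace of $T_{f,B}$ lies in $U_f^{\,q}$. The pair remains separating when rows are appended to $B$.
\end{remark}

\begin{proposition}\label{prop:open}
Being rigid and being separating are Zariski open conditions.
\end{proposition}
\begin{proof}
For rigidity we argue as in \cite[Appendix C]{HPL}. Let $Z\subset\Omega\times\PP(S_d)$ be the closed subscheme defined by $w^r\wedge\bigwedge_{g,i}gf_i^r=0$. The fiber $Z_f$ contains the $nc$ distinct points $[gf_i]$. Its tangent space at $[f_i]$ is $\{w\mid f_i^{r-1}w\in U_f\}/\C f_i$. So $f$ is rigid exactly when $Z_f$ is finite of length at most $nc$. The projection $Z\to\Omega$ is proper. Hence the set of points with finite fiber is open, the projection is finite over this set, and the length of the fiber is upper semicontinuous there.

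Next, $T_{f,B}$ is the image of the linear map $(B',v)\mapsto B'f^r+B(f^{r-1}v)$. Its kernel contains the $c$-dimensional space of pairs $(-B\Lambda,\Lambda f)$, with $\Lambda$ a complex diagonal matrix. Moreover $\bigcap_g gT_{f,B}$ contains $U_f^{\,q}$. The pair is separating exactly when the kernel has dimension at most $c$ and the intersection has dimension at most $qnc$. The first condition is open. Where it holds, $\dim T_{f,B}$ is constant, so the second is open too.
\end{proof}

\subsection{General sums of subspaces}
By a \emph{family} in a vector space $H$ we mean the images $\cT_y\subset H$ of a matrix that depends polynomially on a point $y$ of an affine space. Its \emph{rank} is $D=\max_y\dim\cT_y$. For $\mathbf y=(y_1,\dots,y_m)$ write $\cT_{\mathbf y}=\sum_i\cT_{y_i}$, and let $h(m)$ be the dimension of $\cT_{\mathbf y}$ for general $\mathbf y$. This is also its largest dimension.

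\begin{definition}
The family has \emph{slope at least $\mu$} if every subspace $K\subset H$ satisfies $\dim K\ge\mu\dim(K\cap\cT_y)$ for general $y$.
\end{definition}

\begin{lemma}\label{lem:slope}
Consider a family of rank $D$ and slope at least $\mu$. Then $h(c)=cD$ in each of the following cases:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $c+D\le\mu$;
\item $2c\le\mu$ and $h(2c)\ge2cD-c^2/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\iota_m=h(m)+D-h(m+1)$. This is the general dimension of $\cT_y\cap\cT_{\mathbf y}$ for $\mathbf y$ of length $m$, so it is nondecreasing in $m$ and at most $D$. We claim that $\iota_m=\iota_{m+1}>0$ forces $m\ge\mu$.

The first step is the stationarity argument of \cite[Lemma 3.2]{BC}. If $\iota_m=\iota_{m+1}$, then the intersection of $\cT_y$ with a sum of $m+1$ general members does not change when one summand is deleted. Exchanging summands one at a time, we get
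\[
\cT_y\cap\cT_{\mathbf y}=\cT_y\cap\cT_{\mathbf y'}
\]
for $(y,\mathbf y,\mathbf y')$ in a dense open set, where both tuples have length $m$. Fix a general $\mathbf y'$. Let $K$ be the span of the spaces $\cT_y\cap\cT_{\mathbf y'}$, over all $y$ that occur with $\mathbf y'$ in this open set. Finitely many of these spaces span $K$, and each lies in $\cT_{\mathbf y}$ for general $\mathbf y$. So for general $(y,\mathbf y)$ we have $K\subset\cT_{\mathbf y}$ and $\cT_y\cap\cT_{\mathbf y}=\cT_y\cap K$.

It follows that in $H/K$ the image of each of $m+1$ general members meets the sum of the others trivially. These images are thus independent, and each has dimension $D-\iota_m$. Therefore
\[
mD\ge h(m)=\dim K+m(D-\iota_m)\ge\mu\iota_m+m(D-\iota_m),
\]
which proves the claim.

Suppose now that $h(c)<cD$. Then $\iota_{c-1}\ge1$, and the claim gives $\iota_{c-1+j}\ge j+1$ whenever $c-1+j\le\mu$. In case (1), taking $j=D$ contradicts $\iota_m\le D$. In case (2) we get the contradiction
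\[
2cD-h(2c)=\sum_{m<2c}\iota_m\ge\sum_{j=0}^{c}(j+1)>c^2/2.\qedhere
\]
\end{proof}

The next lemma bounds the slope by a computation with a single random member of the family.

\begin{lemma}\label{lem:frame}
Consider a family of rank at most $D$ in a Hermitian space $H$. Let $y$ be random, and let $Y$ be a bounded random linear map from a $D$-dimensional Hermitian space to $H$ with image in $\cT_y$. Suppose that $\E\,YY^*\preceq\tau I$ and $\lambda:=\E\,\lambda_{\min}(Y^*Y)>0$. Then the family has rank $D$ and slope at least $\lambda/\tau$.
\end{lemma}
\begin{proof}
The map $Y$ is injective with positive probability, so the rank is $D$. Fix $K$, and let $\iota$ be the general value of $\dim(K\cap\cT_y)$. By semicontinuity, $\dim(K\cap\cT_y)\ge\iota$ whenever $\dim\cT_y=D$. Write $\Pi$ for orthogonal projections. If $Y$ is injective, then
\[
\tr(\Pi_KYY^*)\ge\lambda_{\min}(Y^*Y)\,\tr(\Pi_K\Pi_{\cT_y})\ge\lambda_{\min}(Y^*Y)\,\iota .
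\]
Otherwise the right side is zero and the inequality is trivial. Taking expectations gives $\tau\dim K\ge\lambda\iota$.
\end{proof}

\section{Polynomial group convolutional networks with channels}

\subsection{Definition of the networks}
\begin{definition}
An \emph{architecture} is a tuple $(c_0,\dots,c_L)$ of positive integers, the numbers of channels. Its parameters are $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_l\in A^{c_{l-1}\times c_l}$. The PGCNN with these parameters is the map
\[
\Phi_\theta:A^{c_0}\to A^{c_L},\qquad
x\mapsto\sigma\bigl(\cdots\sigma(\sigma(x\ast\theta_1)\ast\theta_2)\cdots\ast\theta_{L-1}\bigr)\ast\theta_L .
\]
Here $\ast$ is the product of matrices over $A$, and $\sigma(t)=t^r$ is applied to each coefficient of each channel.
\end{definition}

The networks of \cite{HPL} are those with $c_0=\dots=c_L=1$. By equivariance, the value of a layer at $g\in G$ is the translate by $g$ of its value at $e$, viewed as a polynomial in $x$. Let $W_l\in A^{c_l\times c_{l-1}}$ be obtained from $\theta_l$ by transposing and applying $g\mapsto g^{-1}$ to each entry. The values at $e$ of the layers before activation are then
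\begin{equation}\label{eq:rec}
f^{(1)}=W_1\bigl(x_j(e)\bigr)_{j\le c_0},\qquad f^{(l+1)}=W_{l+1}\bigl(f^{(l)}\bigr)^r .
\end{equation}
We identify $\theta$ with $(W_1,\dots,W_L)$, and $\Phi_\theta$ with $f^{(L)}$.

\subsection{Neuromanifolds and symmetries}
The \emph{neuromanifold} $\cM_\Phi$ is the image of $\Phi:\theta\mapsto f^{(L)}$, and $\cV_\Phi$ is its Zariski closure.

Call a square matrix $P$ over $A$ \emph{monomial} if each row and each column has one nonzero entry, of the form $\lambda g$ with $\lambda\in\C^*$ and $g\in G$. Let $P^{[r]}$ be obtained by replacing each $\lambda g$ with $\lambda^rg$. Then $(Pf)^r=P^{[r]}f^r$. The group $\Gamma$ of tuples $(P_1,\dots,P_{L-1})$ of monomial matrices of sizes $c_1,\dots,c_{L-1}$ acts by
\[
W_l\mapsto P_l\,W_l\,\bigl(P_{l-1}^{[r]}\bigr)^{-1},\qquad P_0=I,\quad P_L=I .
\]
This replaces $f^{(l)}$ with $P_lf^{(l)}$ and fixes $\Phi_\theta$. In words, $\Gamma$ permutes, translates and rescales the hidden channels.

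\begin{definition}
An architecture is \emph{globally identifiable} if $\Phi^{-1}(\Phi_\theta)=\Gamma\theta$ for general $\theta$. Its \emph{expected dimension} is
\[
n\sum_{l=1}^{L}c_{l-1}c_l-\sum_{l=1}^{L-1}c_l .
\]
\end{definition}

Let $\xi_{l,i}$ be the tangent vector at $\theta$ given by rescaling channel $i$ of hidden layer $l$. Along $\xi_{l,i}$ the derivative of $f_i^{(l)}$ is $f_i^{(l)}$, and the derivative of every other $f_j^{(m)}$ is zero. For general $\theta$, the $\xi_{l,i}$ are therefore linearly independent vectors in the kernel of the Jacobian $J_\theta\Phi$.

\section{Main results on neuromanifolds of PGCNNs}

Write $p_l=\min(c_0,\dots,c_{l-1})$.

\begin{theorem}\label{thm:main}
There are absolute constants $C,\gamma>0$ with the following property. Let $G$ be a group of order $n\ge2$, let $r\ge2$, and let $(c_0,\dots,c_L)$ be an architecture. Suppose that each $l\in\{1,\dots,L-1\}$ satisfies at least one of these conditions:
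\begin{enumerate}[label=\textup{(\alph*)}]
\item $r\ge3$ and $c_l\le(1-Cn^{-1/5})\,\beta(p_l,c_{l+1})$;
\item $c_l\le\gamma\,\beta(1,1)$;
\item $c_l\le c_{l+1}$ and $c_l\le\max\{p_l,\nu(p_l)\}$.
\end{enumerate}
Then $\cM_\Phi$ has the expected dimension and the architecture is globally identifiable.
\end{theorem}

A layer with $c_l=1$ always satisfies (c), so this contains the dimension and fiber theorems of \cite{HPL}. The proof occupies \S\S\ref{sec:red}--\ref{sec:fiber} and the appendices. We first record the converse.

\begin{proposition}\label{prop:converse}
If $c_l>\beta(c_{l-1},c_{l+1})$ for some hidden layer $l$, then $\dim\cM_\Phi$ is smaller than expected and the architecture is not globally identifiable.
\end{proposition}
\begin{proof}
The forms $f^{(m)}$ with $m\ne l$ depend on $(W_l,W_{l+1})$ only through the two-layer network that these matrices define. The Jacobian of that network has a kernel of dimension at least
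\[
nc_l(c_{l-1}+c_{l+1})-c_{l+1}N(c_{l-1})>c_l .
\]
Along this kernel every $f^{(m)}$ with $m\neq l$ has derivative zero. So it lies in $\ker J_\theta\Phi$, and for general $\theta$ it meets the span of the $\xi_{m,i}$, $m\ne l$, trivially. Hence the general fiber of $\Phi$ has dimension greater than $\sum_{m=1}^{L-1}c_m=\dim\Gamma$.
\end{proof}

\begin{corollary}\label{cor:kappa}
Let $\beta=\binom{n+r-1}{r}/(2n-1)$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item For all $G$ and $r\ge2$ we have $\max\{1,\lfloor\gamma\beta\rfloor\}\le\kappa(G,r)\le\beta$.
\item For all $G$ and $r\ge3$ we have $\kappa(G,r)\ge\lfloor(1-Cn^{-1/5})\beta\rfloor$.
\item If $\gcd(n,r)=1$ and $L\ge2$, then $(1,c,\dots,c)$ is globally identifiable if and only if $nc<\binom{n+r-1}{r}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:main} and the monotonicity of $\beta(p,q)$. The upper bound is Proposition \ref{prop:converse} for $(1,c,1)$. For (3), the order of the stabilizer of a monomial of degree $r$ divides both $n$ and $r$. So all orbits are free, and $\nu(1)=N(1)/n-1$. If $nc<N(1)$, condition (c) applies. If $nc\ge N(1)$, then $c>\beta(1,c)$.
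\end{proof}

\subsection{Reduction to one hidden layer}\label{sec:red}

\begin{definition}
A triple $(p,c,q)$ is \emph{good} if the following hold for forms in $pn$ variables.
\begin{enumerate}[label=(G\arabic*)]
\item There is a rigid $a\in S_1^{\,c}$ such that $U_a$ contains no mixed monomial.
\item Either $c\le q$, or there is a separating pair in $S_1^{\,c}\times A^{q\times c}$.
\end{enumerate}
\end{definition}

By Remark \ref{rem:sep}, a good triple stays good when $q$ increases.

\begin{proposition}\label{prop:good}
For suitable absolute constants $C,\gamma>0$, the triple $(p,c,q)$ is good in each of these cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $r\ge3$ and $c\le(1-Cn^{-1/5})\beta(p,q)$;
\item $p=1$ and $c\le\gamma\beta(1,1)$;
\item $c\le q$ and $c\le\max\{p,\nu(p)\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Rigid tuples come from lattice points. This is done in Appendix \ref{app:grid}, which proves (c). Separating pairs come from Lemma \ref{lem:slope}, applied to a family built from several translates of a tangent space. Appendix \ref{app:high} proves (a), and (b) for $r\ge3$. Appendix \ref{app:two} proves (b) for $r=2$.
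\end{proof}

The next proposition transfers these statements about linear forms to any depth.

\begin{proposition}\label{prop:lift}
Let $1\le l<L$, and suppose that $(p,c_l,c_{l+1})$ is good for some $p\le p_l$. Then for general $\theta$ the tuple $f^{(l)}$ is rigid, and either $W_{l+1}$ has a left inverse or $(f^{(l)},W_{l+1})$ is separating.
\end{proposition}
\begin{proof}
If $c_l\le c_{l+1}$, a general $W_{l+1}$ has a left inverse. For each of the other two assertions, one choice of $\theta$ is enough, by Proposition \ref{prop:open}.

Let $W_1,\dots,W_{l-1}$ have the identity of size $p$ in the upper left corner and zeros elsewhere. Put $d=r^{l-1}$ and $y_j(g)=x_j(g)^d$ for $j\le p$. By choosing $W_l$ we can arrange $f^{(l)}=f:=a(y)$ for any tuple $a$ of linear forms in $pn$ variables. Let $S'_k$ denote the forms of degree $k$ in $y$. Let $R$ be the span of the monomials of degree $d$ in $x$ other than the $y_j(g)$, so that $S_d=S_1'\oplus R$. The ring $\C[x]$ is free over $\C[y]$ on the monomials divisible by no $y_j(g)$. So multiplication gives an embedding of $A$-modules
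\begin{equation}\label{eq:split}
S'_r\oplus(S'_{r-1}\otimes R)\hookrightarrow S_{rd}.
\end{equation}

\emph{Rigidity.} Take $a$ as in (G1). Property (R2) for $f$ follows from (R2) for $a$ and \eqref{eq:split}. For (R1), let $0\ne w^r\in U_f\subset\C[y]$. Then $w$ involves only the first $p$ channels. Multiplying a variable by a $d$th root of unity fixes $w^r$, and hence multiplies $w$ by a constant. So all exponent vectors of $w$ are congruent modulo $d$. This means that $w\in S_1'$, or that $w$ is a multiple of one mixed monomial. The second case would put a mixed monomial in $U_a$. In the first case (R1) for $a$ applies.

\emph{Separation.} Let $c_l>c_{l+1}$. Take a separating pair $(a,B)$ and set $W_{l+1}=B$. By openness we may assume that each $a_i$ generates a free $A$-module. With respect to \eqref{eq:split},
\[
T_{f,B}=T_{a,B}\oplus T'',\qquad T''=\{B(a_i^{r-1}\otimes w_i)_i\mid w_i\in R\}.
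\]
Suppose that all translates of $B(f^{r-1}v)$ lie in $T_{f,B}$, and write $v_i=v_i'+v_i''\in S'_1\oplus R$. The first summand gives $v_i'\in\C f_i$. The second shows that all translates of $B(a_i^{r-1}\otimes v_i'')_i$ lie in $T''$.

For any $A$-linear $\phi:R\to S_1'$, the map $F\otimes w\mapsto F\phi(w)$ is $A$-linear and sends $T''$ into $T_{a,B}$. As $(a,B)$ is separating, $\phi(v_i'')\in\C a_i$ for every such $\phi$. Suppose $v_i''\ne0$. Since $S_1'$ contains every irreducible representation, some $\phi(v''_i)$ is nonzero, and we may assume that it is $a_i$. Since $Aa_i$ is a free direct summand of $S'_1$, some endomorphism of $S_1'$ moves $a_i$ out of $\C a_i$. Composing it with $\phi$ gives a contradiction. Hence $v''=0$.
\end{proof}

By Proposition \ref{prop:good}, this applies to every hidden layer in Theorem \ref{thm:main}. The hypothesis of that theorem is inherited by $(c_0,\dots,c_{L-1})$, so we prove both conclusions by induction on $L$. They are clear for $L=1$, where $\Phi$ is a linear isomorphism. In the next two subsections $L\ge2$, $\theta$ is general, $f=f^{(L-1)}$ and $q=c_L$.

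\subsection{Dimension of \texorpdfstring{$\cM_\Phi$}{the neuromanifold}}

\begin{proof}[Proof of the dimension statement in Theorem \ref{thm:main}]
We show that the $\xi_{l,i}$ span $\ker J_\theta\Phi$. Differentiating \eqref{eq:rec} gives
\begin{equation}\label{eq:jac}
J_\theta\Phi(\dot\theta)=\dot W_Lf^r+r\,W_L(f^{r-1}\dot f)\in T_{f,W_L}.
\end{equation}
If this vanishes, then $W_L(f^{r-1}\dot f)\in U_f^{\,q}$. It follows that $\dot f_i\in\C f_i$ for all $i$. Indeed, we use (R2) if $W_L$ has a left inverse, and Remark \ref{rem:sep} otherwise. After subtracting a combination of the $\xi_{L-1,i}$ from $\dot\theta$, we have $\dot f=0$. Then $\dot W_Lf^r=0$, so $\dot W_L=0$ because $f\in\Omega$. Finally $(\dot W_1,\dots,\dot W_{L-1})$ lies in the kernel for the first $L-1$ layers, and the induction hypothesis applies.
\end{proof}

\subsection{General fiber of \texorpdfstring{$\Phi$}{the parametrization}}\label{sec:fiber}

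\begin{proof}[Proof of the identifiability statement in Theorem \ref{thm:main}]
Let $\psi=(W_1',\dots,W_L')$ be any parameter with $\Phi_\psi=\Phi_\theta=:F$, and let $f'$ be its last hidden layer. Thus $F=W_Lf^r=W_L'(f')^r$. We first show that
\begin{equation}\label{eq:incl}
U_{f'}\subset U_f .
\end{equation}
If $W_L$ has a left inverse, then $U_f\subset U_{f'}$. Equality holds because $\dim U_{f'}\le nc_{L-1}=\dim U_f$.

Otherwise $(f,W_L)$ is separating. By generic smoothness, $F$ is a smooth point of $\cV_\Phi$, and the tangent space there is the image of $J_\theta\Phi$. By \eqref{eq:jac} it lies in $T_{f,W_L}$. Varying the last matrix of $\psi$ shows that $U_{f'}^{\,q}$ is a linear space through $F$ contained in $\cV_\Phi$. So $U_{f'}^{\,q}$ lies in the tangent space. It is $G$-stable, and Remark \ref{rem:sep} gives \eqref{eq:incl}.

By (R1), each $f_j'$ is a scalar multiple of some $gf_i$. Every index $i$ occurs in this way with a nonzero scalar, since otherwise the $i$th column of $W_L$ would vanish. Hence $f'=Pf$ for a monomial matrix $P$. After acting on $\psi$ by $\Gamma$ we have $f'=f$, and then $W_L'=W_L$ because $f\in\Omega$. The first $L-1$ layers of $\psi$ and of $\theta$ now define the same network, and the induction hypothesis gives $\psi\in\Gamma\theta$.
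\end{proof}

\begin{remark}\label{rem:field}
The parameters whose fiber exceeds their orbit form a constructible set defined over $\mathbb Q$. So Theorem \ref{thm:main} holds over every algebraically closed field of characteristic zero. It then holds over every field $\K$ of characteristic zero, such as $\mathbb R$. Indeed, the scalars of a symmetry carrying a general $\K$-point to another $\K$-point can be read off, layer by layer, as ratios of elements of $\K$.

The Kronecker parametrization $\varphi$ of \cite{HPL} extends to several channels by using tensor powers in \eqref{eq:rec}. It is $\Gamma$-invariant and $\Phi$ factors through it. Hence the theorem also holds for $\varphi$.
\end{remark}

\subsection{Activations that are not monomials}\label{sec:sigma}

Let $\sigma(t)=\sum_{k=0}^r\alpha_kt^k$ have degree $r\ge2$ and at least two nonzero terms, and let $\Phi^\sigma$ be the parametrization with this activation. It is invariant under the finite subgroup $\Gamma_\sigma\subset\Gamma$ in which all scalars satisfy $\sigma(\lambda t)=\lambda^r\sigma(t)$.

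\begin{corollary}\label{cor:sigma}
Assume the hypothesis of Theorem \ref{thm:main}. Assume also that $\alpha_{r-1}\ne0$ or that $c_1\le\dots\le c_L$. Then the general fiber of $\Phi^\sigma$ is one $\Gamma_\sigma$-orbit, and the neuromanifold has dimension $n\sum_lc_{l-1}c_l$. In particular, a single-channel network has dimension $Ln$ for every such $\sigma$.
\end{corollary}
\begin{proof}
Let $\theta$ be general. If $c_1\le\dots\le c_L$, then $W_2,\dots,W_L$ have left inverses. In all cases, for every nonzero tuple $v$ of forms of a common degree less than $r^{j-1}$,
\begin{equation}\label{eq:inj}
W_{j+1}\bigl((f^{(j)})^{r-1}v\bigr)\ne0 .
\end{equation}
This is clear if $W_{j+1}$ has a left inverse. Otherwise $(f^{(j)},W_{j+1})$ is separating. Let $z$ be the sum of all variables, which is $G$-invariant, and choose $t\ge1$ so that $z^tv$ has degree $r^{j-1}$. If \eqref{eq:inj} failed, we would get $z^tv_i\in\C f_i^{(j)}$ for all $i$. But $z$ does not divide a general $f_i^{(j)}$, since this form specializes to a power of a variable.

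Let $\Phi^\sigma_\psi=\Phi^\sigma_\theta$. The terms of top degree give $\Phi_\psi=\Phi_\theta$, so $\psi\in\Gamma\theta$. After permuting and translating channels, $\psi$ is obtained from $\theta$ by rescalings $\lambda_{l,i}$. Then $\Phi^\sigma_\psi$ is the network with weights $\theta$ and activations $\sigma_{l,i}(t)=\lambda_{l,i}^{-r}\sigma(\lambda_{l,i}t)$. We must show that every $\sigma_{l,i}$ equals $\sigma$.

Suppose that $l$ is the first layer where this fails. Let $k\le r-1$ be the largest degree of the polynomials $\sigma_{l,i}-\sigma$, let $\delta_i$ be their coefficients of $t^k$, and put $m=(r-k)r^{l-1}$. If $\alpha_{r-1}\ne0$, then $k=r-1$. Let $\Delta_j$ be the difference between the $j$th layers, before activation, of the two networks with weights $\theta$. We claim that $\Delta_j$ is nonzero of degree $r^{j-1}-m$ for all $j>l$.

The part of $\Delta_{l+1}$ of degree $r^l-m$ is a nonzero multiple of $W_{l+1}(\delta_i(f_i^{(l)})^k)_i$, and there are no higher terms. It is nonzero by \eqref{eq:inj} if $k=r-1$, and by left invertibility otherwise.

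Now let $j>l$, and let $v$ be the top part of $\Delta_j$. The differences $\sigma_{j,i}-\sigma$ contribute to $\Delta_{j+1}$ only in degrees below $r^j-m$. Indeed, if $\alpha_{r-1}\ne0$, then $m<r^{j-1}$. If $\alpha_{r-1}=0$, these differences have degree at most $r-2$, and $m<2r^{j-1}$. So the top part of $\Delta_{j+1}$ is a nonzero multiple of \eqref{eq:inj}. This proves the claim, which contradicts $\Delta_L=0$.
\end{proof}

Some assumption on $\sigma$ is needed for wide networks. For $\sigma=t^r+t$ and the architecture $(1,c,1)$ with $c>n$, the $n$ linear coefficients of the output cannot determine the $c$ rescalings.

\section{Conclusion and Outlook}

For $r\ge3$, the number of channels up to which all PGCNNs are identifiable is asymptotically the one given by counting parameters. To first order it depends on the group only through its order.

Three questions remain open. For $r=2$ we have found the order of magnitude of $\kappa(G,2)$ but not the constant; the parameter count suggests $n/4$. We have not optimized $C$, $\gamma$ or the exponent $1/5$, and the exact threshold is known here only in special cases such as Corollary \ref{cor:kappa}(3). Finally, the sufficient condition involves $\beta(p_l,c_{l+1})$ and the necessary one involves $\beta(c_{l-1},c_{l+1})$. These differ for a layer that follows an expansion, so particular deep architectures may be identifiable with more channels than Theorem \ref{thm:main} allows.

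\appendix

\section{Proof of Proposition \ref{prop:good}(c)}\label{app:grid}

We need three lemmas, which are used again in the other appendices.

\paragraph{Notation.}
For a linear form $w$, let $w_z$ be the coefficient of the variable $z$, and let $|w|=\sum_zw_z$. A form of degree $r$ in the coefficients of $w$ is the same thing as a linear functional on $S_r$ evaluated at $w^r$. A \emph{grid form of weight $t\ge1$} is a linear form with $|w|=t$ and all coefficients in $\{0,\dots,r-1\}$.

\begin{lemma}\label{lem:grid}
Let $a_1,\dots,a_c$ be grid forms of weight $t$. Then (R2) holds for $a$, and every nonzero $w$ with $w^r\in U_a$ is proportional to a grid form of weight $t$.
\end{lemma}
\begin{proof}
The forms $Q_z(w)=\prod_{k=0}^{r-1}(w_z-k|w|/t)$ vanish at every $ga_i$, so the corresponding functionals vanish on $U_a$. If $w^r\in U_a$, then $Q_z(w)=0$ for all $z$. For $|w|=0$ this forces $w=0$. Otherwise we scale to $|w|=t$, and $w$ is a grid form.

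Let $a_i^{r-1}w\in U_a$. After subtracting a multiple of $a_i$ from $w$, we have $|w|=0$. The derivative of $Q_z$ at $a_i$ in the direction $w$ vanishes, and it is a nonzero multiple of $w_z$. So $w=0$.
\end{proof}

\begin{lemma}\label{lem:nomono}
Suppose that some $c$-tuple of linear forms is rigid, and that some $(c+1)$-tuple has linearly independent powers $ga_i^r$. Then (G1) holds for $c$.
\end{lemma}
\begin{proof}
A general $c$-tuple is rigid. For a given monomial, lying in $U_a$ is a closed condition on $a\in\Omega$. Suppose it held on all of $\Omega$. Then the monomial would lie in every sum of $c$ of the summands of $\bigoplus_{i=1}^{c+1}Aa_i^r$, and would be zero. So for general $a$ the space $U_a$ contains no monomial.
\end{proof}

\begin{lemma}\label{lem:G1}
Condition (G1) holds if $c\le\max\{p,\nu(p)\}$.
\end{lemma}
\begin{proof}
If $c\le p$, take $a_i=x_i(e)$ and apply Lemma \ref{lem:grid} with $t=1$.

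For the other case we use the classical interpolation on the lattice points of a simplex \cite{Ni}. For an exponent vector $\alpha$ of degree $r$, put $\ell_\alpha=\sum_z\alpha_zz$. The form $\prod_z\prod_{0\le k<\alpha_z}(w_z-k|w|/r)$ has degree $r$, and it is nonzero at $\ell_{\alpha'}$ exactly when $\alpha'=\alpha$. So the powers $\ell_\alpha^r$ are linearly independent.

If $c\le\nu(p)$, take $a_i=\ell_{\alpha_i}$ for mixed monomials in distinct free orbits. These are grid forms of weight $r$. By Lemma \ref{lem:grid} and the independence of the $\ell_\alpha^r$, the tuple $a$ is rigid. The powers stay independent when we append $a_{c+1}=r\,x_1(e)$, so Lemma \ref{lem:nomono} applies.
\end{proof}

Condition (G2) is automatic for $c\le q$, so Lemma \ref{lem:G1} proves Proposition \ref{prop:good}(c).

\section{Proof of Proposition \ref{prop:good}(a) and (b) for \texorpdfstring{$r\ge3$}{r at least 3}}\label{app:high}

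\paragraph{Notation.}
Let $r\ge3$ and $N=N(p)$. Fix a subset $\Sigma\subset G$ of size $k\ge2$ that contains $e$. Let $\varepsilon_s\in\C^{k-1}$, $s\in\Sigma$, be the unit vertices of a regular simplex, so that
\[
\sum_s\varepsilon_s=0,\qquad\sum_s\varepsilon_s\varepsilon_s^*=\frac{k}{k-1}I .
\]
In $H=S_r\otimes\C^q\otimes\C^{k-1}$ consider the family
\[
\cT_{a,b}=Aa^r\otimes\C^q\otimes\C^{k-1}+\sum_{s\in\Sigma}s(a^{r-1}S_1)\otimes b\otimes\varepsilon_s,
\qquad(a,b)\in S_1\times\C^q .
\]
Its rank is at most $D:=nq(k-1)+k(pn-1)$, and $D\le kn(p+q)$.

\begin{lemma}\label{lem:tosep}
If $h(c)=cD$, then there is a separating pair in $S_1^{\,c}\times A^{q\times c}$.
\end{lemma}
\begin{proof}
Take general $(a_i,b_i)$, and let $B$ be the complex matrix with columns $b_i$. Put $U=U_a\otimes\C^q$. The hypothesis says that $a\in\Omega$ and that the map
\begin{equation}\label{eq:injective}
\bigoplus_{i,s}S_1/\C a_i\to H/(U\otimes\C^{k-1}),\qquad
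(v_{i,s})\mapsto\sum_{i,s}s(a_i^{r-1}v_{i,s})\otimes b_i\otimes\varepsilon_s
\end{equation}
is injective. Suppose that all translates of $F=\sum_ia_i^{r-1}v_i\otimes b_i$ lie in $T_{a,B}$. Since $s^{-1}F\in T_{a,B}$, we can write
\[
F\equiv\sum_is(a_i^{r-1}v_{i,s})\otimes b_i\pmod U
\]
for each $s\in\Sigma$, with $v_{i,e}=v_i$. As $\sum_sF\otimes\varepsilon_s=0$, the tuple $(v_{i,s})$ is in the kernel of \eqref{eq:injective}. So $v_i\in\C a_i$.
\end{proof}

Make the variables an orthonormal basis of $S_1$, and give $S_r$ the Hermitian product with $\langle a^r,a'^{\,r}\rangle=\langle a,a'\rangle^r$. For $a$ uniform on the unit sphere of $S_1$, put
\[
\delta=\max_{g\ne e}|\langle ga,a\rangle|,\qquad
\eta=\E\min\{1,\ 2n\delta^r+2kr\delta^{r-2}\}.
\]

\begin{lemma}\label{lem:bound}
The triple $(p,c,q)$ is good if
\[
c\le(1-\eta)\Bigl(1-\frac1k\Bigr)\beta(p,q)-kn(p+q)
\qquad\text{and}\qquad
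c\le(1-n\,\E\delta^r)\frac Nn-p .
\]
\end{lemma}
\begin{proof}
Let $b$ be uniform on the unit sphere of $\C^q$ and independent of $a$. Put $E_a=a^{r-1}a^\perp$. Let $Y$ be the summation map to $H$ from the external orthogonal sum of the subspaces
\[
(ga)^r\otimes\C^q\otimes\C^{k-1}\quad(g\in G),\qquad
E_{sa}\otimes b\otimes\varepsilon_s\quad(s\in\Sigma).
\]
Its source has dimension $D$, its image lies in $\cT_{a,b}$, and $YY^*$ is the sum of the orthogonal projections onto these subspaces.

The unitary group of $S_1$ acts irreducibly on $S_r$. By Schur's lemma, the projections onto $\C(ga)^r$ and onto $E_{sa}$ have expectations $I/N$ and $(pn-1)I/N$. Hence
\[
\E\,YY^*=\Bigl(\frac nN+\frac{k}{k-1}\cdot\frac{pn-1}{qN}\Bigr)I\preceq\frac{k}{k-1}\cdot\frac{I}{\beta(p,q)} .
\]

To estimate $Y^*Y$, let $z=\langle a,a'\rangle$. Differentiating the formula for the Hermitian product gives
\[
\langle a^{r-1}v,a'^{\,r}\rangle=z^{r-1}\langle v,a'\rangle,\qquad
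r\langle a^{r-1}v,a'^{\,r-1}v'\rangle=z^{r-1}\langle v,v'\rangle+(r-1)z^{r-2}\langle v,a'\rangle\langle a,v'\rangle .
\]
In particular $v\mapsto\sqrt r\,a^{r-1}v$ is an isometry from $a^\perp$ onto $E_a$, and $E_a\perp a^r$. The diagonal blocks of $Y^*Y$ are identities. An off-diagonal block has norm at most $\delta^r$ between two subspaces of the first kind, at most $\sqrt r\,\delta^{r-1}$ between subspaces of different kinds, and at most $r\delta^{r-2}$ between two of the second kind. Therefore
\[
\|Y^*Y-I\|\le n\delta^r+\sqrt{nkr}\,\delta^{r-1}+kr\delta^{r-2}\le2n\delta^r+2kr\delta^{r-2},
\]
and $\E\,\lambda_{\min}(Y^*Y)\ge1-\eta$. The first hypothesis implies $\eta<1$. By Lemma \ref{lem:frame}, the family has rank $D$ and slope at least $(1-\eta)(1-1/k)\beta(p,q)$. Lemmas \ref{lem:slope}(1) and \ref{lem:tosep} now give (G2).

The number of monomials of degree $r$ fixed by $g\ne e$ is the trace of $g$ on $S_r$. By Schur's lemma again, this trace is $N\,\E\langle ga,a\rangle^r\le N\,\E\delta^r$. The powers of variables form $p$ orbits. So the second hypothesis gives $c\le\nu(p)$, and (G1) follows from Lemma \ref{lem:G1}.
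\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:good}(a)]
By enlarging $C$ we may assume that $n$ is large. We use L\'evy's inequality \cite{Le}: a $1$-Lipschitz real function on the unit sphere of $\mathbb R^m$ deviates from its mean by more than $t$ with probability at most $C_1\exp(-mt^2/C_1)$, where $C_1$ is absolute. For $g\ne e$, the function $\langle ga,a\rangle$ is $2$-Lipschitz, and its mean is zero because $g$ fixes no variable. Applying the inequality to real and imaginary parts gives
\[
\Pr(\delta>n^{-2/5})\le C_2\,n\exp(-n^{1/5}/C_2)
\]
with $C_2$ absolute. Take $k=\lceil n^{1/5}\rceil$. If $\delta\le n^{-2/5}$, then $n\delta^r\le n^{-1/5}$ and $r\delta^{r-2}\le3n^{-2/5}$ for all $r\ge3$. So $\eta$ and $n\,\E\delta^r$ are $O(n^{-1/5})$, uniformly in $G$, $p$ and $r$.

Suppose first that $q\le kp$. Since $N\ge(pn)^3/6$, we have
\[
\frac{kn(p+q)}{\beta(p,q)}\le\frac{6k(k+1)^2}{n}=O(n^{-2/5}),\qquad\frac{p}{N/n}\le\frac{6}{n^2}.
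\]
As $N/n\ge\beta(p,q)$, both bounds in Lemma \ref{lem:bound} are at least $(1-O(n^{-1/5}))\beta(p,q)$.

If $q>kp$, then $\beta(p,kp)\ge\frac{k}{k+1}\cdot\frac Nn\ge\frac{k}{k+1}\beta(p,q)$. We apply the previous case to $(p,c,kp)$ and then increase the last entry to $q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:good}(b) for $r\ge3$]
We may take $p=q=1$. By (a), there is an absolute $n_0$ such that $c\le\beta/2$ suffices for $n\ge n_0$. Fix one of the finitely many groups with $n<n_0$, and take $k=2$. No $g\ne e$ acts on $S_1$ as a scalar, so $\delta<1$ almost surely. As $r\to\infty$, dominated convergence gives $\eta\to0$ and $\E\delta^r\to0$, while $\beta\to\infty$. By Lemma \ref{lem:bound}, $c\le\beta/3$ suffices for large $r$. Only finitely many pairs $(G,r)$ remain. We choose $\gamma\le1/3$ so small that $\gamma\beta<1$ for all of them.
\end{proof}

\section{Proof of Proposition \ref{prop:good}(b) for \texorpdfstring{$r=2$}{r=2}}\label{app:two}

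For squares, the rank of the relevant family exceeds its slope, so Lemma \ref{lem:slope}(1) gives nothing. We construct sparse filters that are nearly independent, and then apply Lemma \ref{lem:slope}(2).

\paragraph{Notation.}
Let $r=2$ and $p=q=1$, and write $x_g$ for the variables. By decreasing $\gamma$ we may assume that $n$ is large. Choose distinct $s_1,s_2\ne e$ with $s_2\ne s_1^2$ and $s_1\ne s_2^2$. This is possible because at most $5n$ pairs are excluded. Put $u=s_1+s_2\in A$, and consider the family
\[
\cT_{a,b}=Aa^2+b(aS_1)+ub(aS_1)\subset S_2,\qquad(a,b)\in S_1\times A .
\]
Its rank is at most $D:=3n-2$.

If $h(c)=cD$, then general $(a_i,b_i)$ give a separating pair with $B=(b_1,\dots,b_c)$. Indeed, suppose that all translates of $\sum_ib_i(a_iv_i)$ lie in $T_{a,B}$. Then
\[
\sum_iub_i(a_iv_i)\in U_a+\sum_ib_i(a_iS_1),
\]
and $h(c)=cD$ forces $v_i\in\C a_i$.

\begin{lemma}\label{lem:slopetwo}
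The family has rank $D$ and slope at least $\gamma_1n$, for an absolute constant $\gamma_1>0$.
\end{lemma}
\begin{proof}
Use the Hermitian product of Appendix \ref{app:high}, that is, view $S_2$ inside $S_1\otimes S_1$. The unitary elements of $A$ form the group $\prod_\rho U(d_\rho)$, where $\rho$ runs over the irreducible representations and $d_\rho=\dim\rho$. Let $\alpha$ be Haar distributed in this group, and take $a=\alpha x_e$ and $b=e$. Then $x_g\mapsto ga$ is a unitary $A$-linear map of $S_1$. Let $Y$ have the $D$ columns
\[
(ga)^2\quad(g\in G),\qquad a\cdot ha\quad(h\ne e),\qquad u(a\cdot ha)\quad(h\ne e).
\]

\emph{The matrix $Y^*Y$.} It does not depend on $\alpha$, so take $a=x_e$. The columns of the first two kinds are distinct monomials. Those of the third kind are $x_{s_1}x_{s_1h}+x_{s_2}x_{s_2h}$. The first monomial here can occur in another column only if $s_1h\in\{e,s_2\}$, and the second only if $s_2h\in\{e,s_1\}$. By the choice of $s_1$ and $s_2$, both conditions hold only if $s_1h=s_2$ and $s_2h=s_1$. In that case the column is $2x_{s_1}x_{s_2}$, and this monomial occurs in no other column. So each column of the third kind has a monomial of its own.

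Monomials are orthogonal, with norms between $1/\sqrt2$ and $1$. Split a coefficient vector as $\zeta=(\zeta',\zeta'')$, with $\zeta''$ belonging to the third kind. Then $\|\zeta''\|\le\sqrt2\,\|Y\zeta\|$ and $\|\zeta'\|\le\sqrt2\,(\|Y\zeta\|+2\|\zeta''\|)$. So $\lambda_{\min}(Y^*Y)$ is bounded below by an absolute positive constant.

\emph{The matrix $\E\,YY^*$.} By Plancherel's formula, the coordinates of $a$ in a suitable orthonormal basis are the entries of the matrices $\sqrt{d_\rho/n}\,\rho(\alpha)$. The $\rho(\alpha)$ are independent Haar unitaries, so $\E\,aa^*=I/n$. Since the $ha$, $h\in G$, form an orthonormal basis, the columns of the second kind contribute at most the compression of $\E\,aa^*\otimes I$ to $S_2$, which is $I/n$. Those of the third kind contribute at most $4I/n$, because $\|u\|\le2$.

The matrix $\E\,(a\otimes a)(a\otimes a)^*$ is block diagonal with respect to unordered pairs $\{\rho,\rho'\}$, as one sees by multiplying the $\rho(\alpha)$ by independent phases. A block with $\rho\ne\rho'$ has norm at most $2/n^2$, by independence. For $\rho=\rho'$, the tensor square of the standard representation of $U(d_\rho)$ is the sum of the symmetric square and the exterior square. When nonzero, these are inequivalent irreducible representations of dimension at least $d_\rho^2/4$. By Schur orthogonality the block has norm at most $(d_\rho/n)^2\cdot4/d_\rho^2=4/n^2$. So the $n$ columns of the first kind contribute at most $4I/n$.

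Altogether $\E\,YY^*\preceq9I/n$, and Lemma \ref{lem:frame} applies.
\end{proof}

An \emph{edge} is a two-element subset $\{z,z'\}$ of $G$, which we identify with the monomial $x_zx_{z'}$. Its \emph{color} is the set $\{z^{-1}z',z'^{-1}z\}$. Translation preserves colors. The $n$ translates of an edge are distinct unless its color is a single involution. A \emph{triangle} is a three-element subset of $G$, which we identify with the sum of its three variables.

\begin{lemma}\label{lem:triangles}
Let $a_1,\dots,a_c$ be triangles whose $3c$ edges have distinct colors. Then $a$ is rigid.
\end{lemma}
\begin{proof}
Say that $a_i$ has type I if one of its colors is not an involution. Then, for $\lambda\in A$, the coefficients of $\lambda a_i^2$ on the edges of that color are the numbers $2\lambda(g)$. Otherwise $a_i$ has type II. Its three colors then form, with $e$, a Klein four-group $V$, and its translates are exactly the $n$ triangles contained in left cosets of $V$.

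Suppose that $\sum_i\lambda_ia_i^2=0$. As the colors are distinct, all edge coefficients of each $\lambda_ia_i^2$ vanish. For type I this gives $\lambda_i=0$. For type II, any two of the four triangles in a coset share an edge that lies in no other translate. Their four coefficients thus have all pairwise sums zero, so they vanish. Hence $a\in\Omega$.

Triangles are the grid forms of weight $3$. By Lemma \ref{lem:grid}, it remains to show that a triangle $w$ with $w^2=\sum_i\lambda_ia_i^2$ is a translate of some $a_i$. Any given edge of $w$ has a color of some $a_i$. Add up the coefficients on each of the three colors of this $a_i$. The right side gives $2\sum_g\lambda_i(g)$ each time, so $w$ has exactly one edge of each of these colors. For type I it follows that $\lambda_i$ is a single group element $g$, and then $w=ga_i$. For type II it follows that $w$ lies in a left coset of $V$, so $w$ is again a translate of $a_i$.
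\end{proof}

\begin{lemma}\label{lem:sparse}
Let $\gamma_2>0$ be a sufficiently small absolute constant, let $n$ be large, and put $c=\lfloor\gamma_2n\rfloor$. Then there are $2c$ triangles whose edges have distinct colors, and $h(2c)\ge2cD-c^2/2$.
\end{lemma}
\begin{proof}
Draw $M=4c$ channels independently. A channel consists of five independent uniform elements $z_1,z_2,z_3,t_1,t_2$ of $G$, and it defines
\[
a=x_{z_1}+x_{z_2}+x_{z_3},\qquad b=t_1+t_2 .
\]
Its \emph{centers} are the $18$ products $st_jz_k$ with $s\in\{e,s_1,s_2\}$. Its \emph{differences} are the six elements $z_j^{-1}z_k$ with $j\ne k$.

Call a channel \emph{clean} if its centers are distinct and are not centers of another channel, and if its three colors are distinct and contain no difference of another channel. There are $O(M)$ forbidden equations. In each of them some random element occurs exactly once, apart from the equations $st_jz_k=s't_jz_k$ with $s\ne s'$, which never hold. So a channel fails to be clean with probability $O(M/n)$.

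Call a pair consisting of a channel and an element $g\in G$ \emph{lucky} if both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item For some $k\in\{1,2\}$, the element $z_k^{-1}g$ is not a difference of any channel.
\item For each $s\in\{e,s_1\}$ there is a $j$ such that $st_jg$ is not a center of any channel.
\end{enumerate}
Condition on the other channels, which have $O(M)$ centers and differences. The elements $z_1^{-1}g$ and $z_2^{-1}g$ are independent and uniform, and so are $st_1g$ and $st_2g$. A coincidence with a difference or center of the channel itself has probability $O(1/n)$, since some $z_k$ occurs exactly once in each such equation. So a pair is unlucky with probability $O(M^2/n^2+1/n)$. The number $X$ of unlucky pairs therefore has expectation $O(\gamma_2c^2+c)$.

By Markov's inequality, for small $\gamma_2$ and large $n$ there is an outcome with at least $2c$ clean channels and with $X\le c^2/4$. Keep $2c$ clean channels $(a_i,b_i)$. They give the required triangles, and $\dim U_a=2cn$ by Lemma \ref{lem:triangles}.

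Consider the vectors $b_i(a_ix_g)$ and $ub_i(a_ix_g)$. They are sums of monomials $x_{st_jz_k}x_{st_jg}$, with $s=e$ in the first case and $s\in\{s_1,s_2\}$ in the second. Let $(i,g)$ be lucky and $s\in\{e,s_1\}$, and choose $k$ and $j$ as in (i) and (ii). Exactly one index of the monomial $x_{st_jz_k}x_{st_jg}$ is a center. As the channel is clean, this index determines $i$, $s$ and $j$, and the other index then determines $g$. So the monomial occurs in exactly one of our vectors. By (i), it occurs in no element of $U_a$.

Each lucky pair thus adds two dimensions to $U_a$, and
\[
h(2c)\ge2cn+2(2cn-X)\ge2cD-c^2/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:good}(b) for $r=2$]
Take $\gamma_2\le\gamma_1/2$ in Lemma \ref{lem:sparse}, and put $c^*=\lfloor\gamma_2n\rfloor$. Lemmas \ref{lem:slopetwo}, \ref{lem:sparse} and \ref{lem:slope}(2) give $h(c^*)=c^*D$. Hence $h(c)=cD$ for all $c\le c^*$, which gives (G2). Since $c+1\le2c^*$, Lemmas \ref{lem:sparse}, \ref{lem:triangles} and \ref{lem:nomono} give (G1). Finally $\beta(1,1)\le n$, so any $\gamma\le\gamma_2$ works for large $n$. We decrease $\gamma$ so that $\gamma\beta(1,1)<1$ for the remaining values of $n$.
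\end{proof}

\end{document}
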